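# Learning Pendulum Laws from the Fewest Transitions: An Exact Threshold for Graph-Hamiltonian World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sunder (2026) bounds the planning error of a learned graph-local Hamiltonian in terms of its parameter count $P_G$, assuming that the data determine every parameter. We find how many transitions this takes for that paper's nonlinear pendulum class, where $P_G=3|V|+|E|$. On every known connected graph with at least two nodes, $\lceil P_G/(2|V|)\rceil$ generic noiseless transitions are necessary and sufficient to determine almost every law locally. One more determines it uniquely. The transitions may share any prescribed lag, or come from one constant-action trajectory read at generic times. Exact derivative observations can be worse by an unbounded factor: on a clique with a long tail, four transitions suffice while more than $\sqrt{|V|}$ derivatives are necessary. The counting formula fails for linear spring networks sampled at a common lag. Our proof turns the rank of a nonlinear flow into a Lie-bracket computation. The results concern identifiability and the small-noise limit, and give no uniform bound on conditioning.

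## 1. Introduction: How Few Observations Can Determine a Law?

An agent can trust a fitted law only after its data have excluded the alternatives. The planning guarantee of Sunder (2026) secures this by assuming a well-conditioned design matrix. That paper studies derivative observations first and handles transitions by finite differences, at the cost of extra bias and noise. Its experiments measure sample size in multiples of $P_G$.

We ask how far the sample size can be reduced. A transition of a network with $N$ scalar positions and momenta returns $2N$ numbers, so counting suggests that $P$ parameters need $P/(2N)$ transitions. We prove that pendulum networks attain this count on every connected graph.

**Why counting is not enough.** Most parameters may lie in a small cluster joined to the rest of the graph by one edge. Derivatives measured outside the cluster say nothing about its internal couplings. Moreover, Hamiltonian structure can force identities between different observations. Both obstructions occur in Sunder's environments (Section 4).

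**Scope and assumptions.** The graph is known and connected, each node has one degree of freedom and a torque input, and the potential is a finite combination of cosines with integer frequencies. Initial states are known. Final states are observed in full, with angles recorded as real numbers.

Earlier sample bounds come from two directions. For analytic systems, Sontag (2002) shows that $2P+1$ experiments separate all distinguishable parameter values. For one trajectory whose sensitivities determine the parameters, Petrica & Popescu (2024) obtain full rank from $P-r_0+1$ generic times, where $r_0\le 2N$ is the rank of one observation. Boullé et al. (2026) prove a zero-one law for identification from random inputs. These general results do not show that every observation supplies $2N$ new equations. For sparse linear maps, Musco & Ramesh (2026) show that the number of matrix-vector queries needed for recovery is the degeneracy of the pattern, up to a factor of two. Derivative observations face the same dense-subgraph obstruction.

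**Novelty.** We prove that pendulum transitions escape this obstruction and have the largest possible Jacobian rank. The proof uses expansions in iterated integrals (Chen, 1977; Fliess, 1981), the independence argument of Deneufchâtel et al. (2011), and Lie brackets as in nonlinear control (Sussmann & Jurdjevic, 1972). The new step is to show that a constant torque lets us test rank identities as though each interaction could be controlled separately.

**Contributions.**

1. **Exact threshold:** maximal rank under two sampling protocols, local identification of almost every law at $\lceil P/(2N)\rceil$ transitions, and uniqueness with one more.
2. **Lower bound:** below this threshold, no adaptive agent with bounded queries has error proportional to the noise level on a set of laws of positive measure.
3. **Separations:** an unbounded gap between transitions and derivatives, and a failure of the count for springs at a common lag.

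*Table 1. Earlier bounds and the corresponding results for almost every pendulum law.*

| Setting | Earlier result | This paper |
|---|---|---|
| Analytic systems | $2P+1$ experiments, uniformly over laws | $\lceil P/(2N)\rceil+1$ transitions |
| One sampled trajectory | Full rank at $P-r_0+1$ times | Full rank at $\lceil P/(2N)\rceil$ times |
| Sparse linear recovery | The densest part of the pattern sets the cost | The average degree sets the cost |

**What we claim.** For generic pendulum laws and designs, the local threshold is exact and the global threshold is determined to within one transition.

**What we do not claim.** We give no efficient fitting algorithm, and we do not improve the source's statistical rate at a fixed noise level.

## 2. Pendulum Laws and Their Observations

Let $G=(V,E)$ be a connected simple graph with $N=|V|\ge2$. States are $x=(q,p)\in\mathbb R^{2N}$ and actions are $a\in\mathbb R^N$. Orient the edges arbitrarily and put
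$$\Omega_0=\{e_i:i\in V\}\cup\{e_i-e_j:ij\in E\}.$$

**Definition 2.1 (Pendulum class).** Let $\Omega\supseteq\Omega_0$ be a finite subset of $\mathbb Z^N\setminus\{0\}$ with no two elements opposite. Set $\phi_\alpha(q)=1-\cos(\alpha\cdot q)$ and
$$H_\theta(x,a)=\tfrac12p^\top Mp-(Ba)\cdot q+U_c(q),\qquad U_c=\sum_{\alpha\in\Omega}c_\alpha\phi_\alpha,\tag{1}$$
where $M=\operatorname{diag}(\mu)$ and $B=\operatorname{diag}(b)$. A *law* is a vector $\theta=(\mu,b,c)\in\mathbb R^P$, with $P=2N+|\Omega|$. It is *active* if all $\mu_i$, all $b_i$, and all $c_\alpha$ with $\alpha\in\Omega_0$ are nonzero.

The choice $\Omega=\Omega_0$ gives the basis of Sunder's Env 3, with $P=P_G=3N+|E|$. Larger sets allow higher harmonics and many-body terms.

Let $J(u,v)=(v,-u)$, and let $\Phi_h^a(x;\theta)$ be the time-$h$ flow of $f_\theta=J\nabla_xH_\theta$. The field is globally Lipschitz in $x$, so the flow exists for all time. It is real-analytic in all arguments.

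**Definition 2.2 (Sampling protocols).** A *design* is a list $(x_k,a_k,h_k)_{k\le n}$ with $h_k>0$. Its observation map is
$$F(\theta)=\big(\Phi_{h_k}^{a_k}(x_k;\theta)\big)_{k\le n}\in\mathbb R^{2Nn}.$$
A *reset design with lag $h$* has $h_k=h$ for all $k$. A *trajectory design* has $x_k=x$ and $a_k=a$ for all $k$.

A trajectory design thus records $n$ consecutive transitions of a single run. Throughout, "almost every" refers to Lebesgue measure on the free coordinates.

## 3. Sample Threshold for Learning from Transitions

The main theorem says that generic observations remain independent until they have accounted for every parameter. All proofs are in the appendices.

> **Theorem map: constant torque to maximal rank**
>
> constant torque gives quadratic phases
> ⇒ their iterated integrals are independent
> ⇒ a vanishing minor also vanishes along a Lie algebra
> ⇒ brackets prescribe $2N-1$ rows per transition
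> ⇒ energy conservation supplies the last row

**Theorem 3.1 (Maximal rank).** *Consider the pendulum class on a connected graph with $N\ge2$, and let $n\ge1$. The equality*
$$\operatorname{rank}D_\theta F(\theta)=\min\{P,\,2Nn\}$$
*holds in each of the following cases:*

*(a) for every active law and almost every trajectory design;*

*(b) for every active law, every lag outside a countable set depending on the law, and almost every reset design with that lag;*

*(c) for every lag $h>0$, almost every law, and almost every reset design with lag $h$.*

Put $n_\star=\lceil P/(2N)\rceil$. For Env 3,
$$n_\star=\left\lceil\frac32+\frac{|E|}{2|V|}\right\rceil .$$

**Corollary 3.2 (Identification threshold).** *Use trajectory designs, or reset designs with any fixed lag. For almost every pair of a law $\theta$ and a design of size $n$, the following hold.*

*(a) If $n<n_\star$, then $\theta$ lies on a $(P-2Nn)$-dimensional manifold of laws with identical data.*

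*(b) If $n\ge n_\star$, no other law near $\theta$ has the same data.*

*(c) If $n\ge n_\star+1$, no other law in $\mathbb R^P$ has the same data. Moreover, for every compact set $\Theta\ni\theta$ there is $\kappa>0$, depending on $\Theta$, the law and the design, such that least squares over $\Theta$ on data $F(\theta)+\zeta$ satisfies*
$$\|\widehat\theta-\theta\|\le 2\|\zeta\|/\kappa .$$

In particular, three transitions identify almost every Env 3 law on a tree or a cycle, and four do so on a connected planar graph, whatever its size. The estimator in (c) fits the flow itself, so it has no finite-difference bias.

Adaptive data acquisition cannot achieve an error proportional to the noise below $n_\star$.

**Theorem 3.3 (Sharpness).** *An agent chooses $n$ triples $(x_k,a_k,h_k)$ from a fixed compact set, adaptively and possibly at random. It observes each final state with independent $\mathcal N(0,\sigma^2I)$ noise. If $\theta$ is uniform on a bounded set $\Theta$ of positive volume, then every estimator satisfies*
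$$\big(\mathbb E\|\widehat\theta-\theta\|^2\big)^{1/2}\ge C\,\sigma^{2Nn/P}\qquad(0<\sigma\le1),$$
*where $C>0$ does not depend on $\sigma$ or the agent. Hence, if $n<n_\star$, root-mean-square error $O(\sigma)$ as $\sigma\to0$ is attainable only on a null set of laws.*

## 4. Transitions Rather Than Derivatives

A derivative observation returns $f_\theta(x,a)$. It also consists of $2N$ numbers, but each depends only on nearby parameters. Write $E(T)$ for the edges inside $T\subseteq V$, and let
$$\rho(G)=\max_{\emptyset\ne T\subseteq V}\frac{|E(T)|}{|T|}.$$
The next bound uses the dense-subpattern count of Musco & Ramesh (2026, Lemma 7).

**Proposition 4.1 (Derivative lower bound).** *If $n<2+\rho(G)$, then for every law and every choice of $n$ derivative queries, even an adaptive one, a whole line of laws returns the same answers.*

In this range the conditioning assumption of Sunder (2026, Assumption 5.1) fails. Regression on finite differences uses the same design matrix, so it is also rank deficient.

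**Corollary 4.2 (Unbounded separation).** *For every $N\ge4$ there is a connected graph on $N$ nodes on which four generic transitions uniquely identify almost every Env 3 law, while identification from derivatives requires more than $\sqrt N+1$ queries.*

**Comparison with linear springs.** Sunder's Env 2 replaces $U_c$ in (1) by $\frac12q^\top Kq$, with $K$ symmetric and supported on the diagonal and the edges. It has the same parameter count as Env 3, but reciprocity lowers its rank. Vu et al. (2026) study a related effect in static mechanical networks.

**Proposition 4.3 (Springs miss the count).** *For every spring law and every reset design with $n\le N$,*
$$\operatorname{rank}D_\theta F\le 2Nn-\binom n2 .$$

On a cycle, $P=4N$. Two generic resets therefore give full column rank for pendula and never do so for springs. On complete graphs, full column rank takes $(1/4+o(1))N$ resets for pendula and at least $(2-\sqrt3-o(1))N$ for springs.

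## 5. Limitations and Extensions

**Conditioning.** We prove that $\kappa$ is positive but do not estimate it. We expect it to be very small when information must travel along a long path in a short time.

**Generic laws and lags.** Uniqueness holds almost everywhere. We do not know whether the exceptional lags in Theorem 3.1(b) occur, or whether the extra transition in Corollary 3.2(c) is needed when $2Nn_\star>P$.

**Other bases.** The proof uses the oscillation of cosine features along accelerated motion. It does not cover polynomial potentials or unknown phase offsets.

## 6. Conclusion

For generic pendulum laws on a connected graph, each transition removes $2N$ degrees of freedom until none remain. The threshold for Env 3 therefore depends only on the average degree. Derivative observations are limited by the densest subgraph, so reducing transitions to derivatives can increase the number of samples needed for identification by an unbounded factor.

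## Impact Statement

This work is theoretical. A law that is identifiable from a few exact observations may still be poorly determined by noisy ones, so these thresholds should not be used as data budgets for safety-critical control.

## A. Iterated Integrals and the Transfer Lemma

Let $g:\mathbb R\to\mathbb R^\nu$ be a quadratic polynomial such that the entries of $g''$ are linearly independent over $\mathbb Q$. For $\alpha\in\mathbb Z^\nu$ put $\chi_\alpha(t)=\exp(\mathrm i\,\alpha\cdot g(t))$. Let $\mathcal K$ be the ring of finite sums $\sum f_\alpha\chi_\alpha$ with $f_\alpha\in\mathbb C[t]$. For $\alpha\ne0$ define
$$d_\alpha=\alpha\cdot g''\ne0,\qquad \tau_\alpha=-\alpha\cdot g'(0)/d_\alpha .$$
For a polynomial $R$,
$$(R\chi_\alpha)'=\big(R'+\mathrm i d_\alpha(t-\tau_\alpha)R\big)\chi_\alpha .\tag{2}$$
The operator in parentheses raises the degree of every nonzero polynomial by exactly one. Hence every polynomial $f$ has a unique decomposition
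$$f\chi_\alpha=\lambda_\alpha(f)\chi_\alpha+(R\chi_\alpha)',\qquad \lambda_\alpha(f)\in\mathbb C,\ R\in\mathbb C[t].\tag{3}$$
Such a decomposition also exists for $\alpha=0$, with $\lambda_0=0$.

We apply the linear functional $\lambda_\alpha$ to power series coefficient by coefficient. Let $\alpha\ne0$ and $\Gamma(s)=\lambda_\alpha(e^{st})$. Taking $R=e^{st}$ in (2) gives $s\Gamma+\mathrm id_\alpha(\Gamma'-\tau_\alpha\Gamma)=0$. Since $\Gamma(0)=1$,
$$\lambda_\alpha(e^{st})=\exp\!\Big(s\tau_\alpha+\frac{\mathrm i s^2}{2d_\alpha}\Big).\tag{4}$$

For words $w$ in the alphabet $\mathbb Z^\nu\setminus\{0\}$, define
$$I_\emptyset=1,\qquad I_{\alpha w}(t)=\int_0^t\chi_\alpha(s)I_w(s)\,ds .$$
Let $\mathcal R_\ell$ be the $\mathcal K$-span of the $I_w$ with $|w|\le\ell$.

The next proof adapts Deneufchâtel et al. (2011, Theorem 1) from a field to the ring $\mathcal K$.

**Lemma A.1 (Independence).** *The functions $t^j\chi_\alpha$ are linearly independent over $\mathbb C$. The functions $I_w$ are linearly independent over $\mathcal K$.*

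*Proof.* Take a sum $\sum f_\alpha\chi_\alpha$ with some nonzero coefficient, and multiply by a suitable $\chi_{-\beta}$ so that $f_0\ne0$. If other terms are present, differentiate $\deg f_0+1$ times. This removes $f_0$ and, by (2), keeps every other nonzero coefficient nonzero. Repeating, we reach a nonzero polynomial, and further differentiation gives a nonzero constant.

This proves the first assertion. It also shows that every nonzero ideal of $\mathcal K$ closed under differentiation contains $1$.

Now enumerate the alphabet and well-order words by length and then lexicographically. Suppose there are nontrivial relations $\sum f_wI_w=0$ with $f_w\in\mathcal K$. Let $w_0$ be the smallest word that occurs as the largest word of such a relation.

Differentiating a relation gives a relation with coefficients $f_w'+\sum_\alpha\chi_\alpha f_{\alpha w}$. The $w_0$-coefficients of the relations supported on words $\le w_0$ therefore form a nonzero ideal closed under differentiation. We may thus take $f_{w_0}=1$. By minimality of $w_0$, the differentiated relation is trivial:
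$$f_w'+\sum_\alpha\chi_\alpha f_{\alpha w}=0\quad\text{for all }w.$$
In particular, $f_w$ is constant whenever $|w|=|w_0|$.

The word $w_0$ is nonempty, since otherwise the relation reads $1=0$. Write $w_0=\beta v$. Then $\sum_\alpha f_{\alpha v}\chi_\alpha$ has constant coefficients and is the derivative of an element of $\mathcal K$. By (2) and the first assertion, all these constants vanish. This contradicts $f_{\beta v}=1$. ∎

**Lemma A.2 (Integration).** *For a polynomial $f$ and a word $w$ of length $\ell$,*
$$\int_0^tf\chi_\alpha I_w\equiv\lambda_\alpha(f)I_{\alpha w}\pmod{\mathcal R_\ell},$$
*where the right side is $0$ if $\alpha=0$. In particular, integration maps $\mathcal R_\ell$ into $\mathcal R_{\ell+1}$.*

*Proof.* By (3), the difference is $\int_0^t(R\chi_\alpha)'I_w$. For $\ell=0$ this lies in $\mathcal K$. For $w=\beta v$ it equals $R\chi_\alpha I_w-\int_0^tR\chi_{\alpha+\beta}I_v$, which lies in $\mathcal R_\ell$ by induction. ∎

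Consider $m$ systems on separate state spaces,
$$\dot y^k=\varepsilon\sum_{\alpha\ne0}\chi_\alpha(t)Y_{k,\alpha}(t,y^k),\qquad y^k(0)=0,\qquad 1\le k\le m.\tag{5}$$
The sums are finite. Each $Y_{k,\alpha}$ is entire, and its Taylor coefficients at $y^k=0$ are polynomials in $t$. Put $\bar Y_{k,\alpha}=\lambda_\alpha(Y_{k,\alpha})$. These formal vector fields act as derivations on power series in $y=(y^1,\dots,y^m)$. We identify $\mathcal K^{\otimes m}$ with a ring of functions of $\mathbf t=(t_1,\dots,t_m)$.

**Lemma A.3 (Transfer).** *Let $\Delta(\mathbf t,y)$ be entire, with Taylor coefficients at $y=0$ in $\mathcal K^{\otimes m}$. Suppose that*
$$\Delta\big(\mathbf t,y^1(t_1),\dots,y^m(t_m)\big)=0$$
*for every $\mathbf t\in(0,\infty)^m$ and all small $\varepsilon>0$. Then $(Y^j\Delta)(\mathbf t,0)=0$ for all $\mathbf t$, all $j\ge0$, and every $Y$ in the complex Lie algebra generated by the $\bar Y_{k,\alpha}$.*

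*Proof.* First take one system and an analytic function $u$. Iterate the identity
$$u(y(t))=u(0)+\varepsilon\sum_\alpha\int_0^t\chi_\alpha(s)\,(Y_\alpha(s)u)(y(s))\,ds .$$
The coefficient of $\varepsilon^\ell$ in $u(y(t))$ is
$$\sum_{\alpha_1,\dots,\alpha_\ell}\ \int_{t\ge s_1\ge\dots\ge s_\ell\ge0}\ \prod_{j=1}^\ell\chi_{\alpha_j}(s_j)\ \big[Y_{\alpha_\ell}(s_\ell)\cdots Y_{\alpha_1}(s_1)u\big](0)\,ds .$$
The expression in square brackets, evaluated at $0$, is a finite sum of products. Each product has one Taylor coefficient of $u$ and one of each $Y_{\alpha_j}(s_j)$. Apply Lemma A.2 from the innermost integral outward. Modulo $\mathcal R_{\ell-1}$, the coefficient becomes
$$\sum_{|w|=\ell}I_w(t)\,(\bar Y_wu)(0),\qquad \bar Y_{\alpha_1\cdots\alpha_\ell}=\bar Y_{\alpha_\ell}\cdots\bar Y_{\alpha_1}.$$

Expand $\Delta$ in this way in each of its $m$ state arguments. Its $\varepsilon^\ell$ coefficient is a $\mathcal K^{\otimes m}$-combination of products $I_{w_1}(t_1)\cdots I_{w_m}(t_m)$ of total length at most $\ell$. A product of total length exactly $\ell$ has coefficient
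$$(\bar Y_{1,w_1}\cdots\bar Y_{m,w_m}\Delta)(\mathbf t,0).\tag{6}$$
Taking tensor products in Lemma A.1 shows that these products are independent over $\mathcal K^{\otimes m}$. Hence (6) vanishes for all words.

Fields from different systems commute. Every $Y^j$ is therefore a linear combination of the operators in (6). ∎

## B. Rank Proof

Fix an active law $(\mu,b,c^0)$, and write $\phi=(\phi_\alpha)_{\alpha\in\Omega}$ as a row vector. All designs constructed here have initial angles $q=0$.

**Scaling.** If $(q(t),p(t))$ solves the equations for coefficients $c$ and action $a$, then for $\varepsilon>0$
$$\big(q(\sqrt\varepsilon\,t),\ \sqrt\varepsilon\,p(\sqrt\varepsilon\,t)\big)\tag{7}$$
solves them for $\varepsilon c$ and $\varepsilon a$. This correspondence preserves each protocol, apart from rescaling the lags. It also preserves the ranks of $D_cF$ and $D_\theta F$.

**Moving coordinates.** Start at $(0,p^0)$ with action $a$. Without a potential, the angles would follow
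$$g(t)=tMp^0+\tfrac12t^2MBa .$$
Call $(p^0,a)$ *admissible* if the entries of $MBa$ are rationally independent and $\tau_\alpha\ne\tau_\beta$ for all nonparallel $\alpha,\beta\in\Omega$. Since $M$ and $B$ are invertible, almost every pair is admissible.

For the potential $\varepsilon U_c$, define $z=(\xi,\eta)$ by
$$q=g(t)+\xi+tM\eta,\qquad p=p^0+tBa+\eta .$$
Then $z(0)=0$, $\dot\xi=\varepsilon tM\nabla U_c(q)$ and $\dot\eta=-\varepsilon\nabla U_c(q)$. Equivalently,
$$\dot z=-\frac\varepsilon2\sum_{\alpha\in\Omega}\sum_\pm\chi_{\pm\alpha}(t)\,c_\alpha J\nabla_z\exp\big(\pm\mathrm i\,\alpha\cdot(\xi+tM\eta)\big).\tag{8}$$
By (4), $\lambda_{\pm\alpha}$ sends the last exponential to $\exp(\pm\mathrm i\psi_\alpha)$, where
$$\psi_\alpha(z)=\alpha\cdot\xi+\tau_\alpha\,\alpha\cdot M\eta-\frac{(\alpha\cdot M\eta)^2}{2d_\alpha}.$$
The transformed fields thus generate the same complex Lie algebra $\mathfrak g$ as
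$$C_\alpha=c_\alpha J\nabla\cos\psi_\alpha,\qquad Q_\alpha=c_\alpha J\nabla\sin\psi_\alpha\qquad(\alpha\in\Omega).$$
We regard these as vector fields in $z$ that depend on the variable $c$.

**Sensitivities.** The *lift* of a field $X(z,c)$ is the field
$$\widehat X(z,S)=\big(X,\ (D_zX)S+D_cX\big)\big|_{c=c^0},$$
where $S$ is a $2N\times|\Omega|$ matrix. Column by column, this is the tangent lift of the field $(X,0)$ on $(z,c)$-space, so lifting preserves Lie brackets. It also commutes with $\lambda_\alpha$.

At $c=c^0$, the pair $y=(z,D_cz)$ solves the lift of (8), starting from $0$. This system has the form (5), and its Lie algebra consists of the lifts of the elements of $\mathfrak g$.

**Lemma B.1 (Prescribing sensitivities).** *For an admissible pair there is a subspace $L\subseteq\mathbb C^{2N}$ of dimension at least $2N-1$ with the following property. For every $2N\times|\Omega|$ matrix $W$ with columns in $L$, some $X\in\mathfrak g$ satisfies $X(0,c^0)=0$ and $D_cX(0,c^0)=W$.*

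*Proof.* Put
$$u_\alpha=\nabla\psi_\alpha(0)=(\alpha,\tau_\alpha M\alpha),\qquad v_\alpha=Ju_\alpha,\qquad L=\operatorname{span}\{v_\alpha:\alpha\in\Omega_0\}.$$
For an edge frequency $\alpha=e_i-e_j$,
$$u_\alpha-u_{e_i}+u_{e_j}=\big(0,\ (\tau_\alpha-\tau_{e_i})\mu_ie_i-(\tau_\alpha-\tau_{e_j})\mu_je_j\big).$$
Both coefficients are nonzero. Removing leaves one at a time shows that these vectors are independent over the edges of a spanning tree. The $N$ vectors $u_{e_i}$ have independent first components, so $\dim L\ge2N-1$.

Call $\alpha,\beta\in\Omega$ *linked* if
$$u_\alpha\cdot v_\beta=(\tau_\beta-\tau_\alpha)\,\alpha^\top M\beta\ne0 .$$
The frequency $e_i$ is linked to every $\beta$ that has $\beta_i\ne0$ and is not parallel to $e_i$. A multiple of $e_i$ is linked to every edge frequency at $i$. Since $G$ is connected and $N\ge2$, links connect $\Omega_0$, and every $\beta\in\Omega$ is linked to a member of $\Omega_0$.

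For every $c$ we have
$$Q_\beta(0,c)=c_\beta v_\beta,\qquad C_\alpha(0,c)=0,\qquad D_zC_\alpha(0,c)=-c_\alpha v_\alpha u_\alpha^\top .$$
With the convention $[X,Y]=(D_zY)X-(D_zX)Y$, it follows that
$$[C_\alpha,X](0,c)=c_\alpha\big(u_\alpha\cdot X(0,c)\big)v_\alpha .\tag{9}$$

Fix $\beta\in\Omega$ and $\gamma\in\Omega_0$. Choose a walk of links $\beta,\alpha_1,\dots,\alpha_l=\gamma$ with $l\ge1$ and all $\alpha_j\in\Omega_0$. Put $\Pi(c)=c_{\alpha_1}\cdots c_{\alpha_l}$.

Bracket $Q_\beta$ successively with $C_{\alpha_1},\dots,C_{\alpha_l}$. By (9), a constant multiple of the result has value $c_\beta\Pi(c)v_\gamma$ at $z=0$. Starting instead from $Q_{\alpha_1}$ and using $C_{\alpha_2},\dots,C_{\alpha_l}$ gives the value $\Pi(c)v_\gamma$. Hence some $X\in\mathfrak g$ satisfies
$$X(0,c)=(c_\beta-c^0_\beta)\,\Pi(c)\,v_\gamma .$$
This vanishes at $c^0$. Its $c$-derivative there has $\Pi(c^0)v_\gamma$ in column $\beta$ and zeros elsewhere. Since the law is active, $\Pi(c^0)\ne0$. Linear combinations give every $W$. ∎

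**Proposition B.2 (Potential coefficients).** *For every $n\ge1$ and each protocol, some design of size $n$ with initial angles zero has $\operatorname{rank}D_cF=\min\{|\Omega|,2Nn\}$ at $(\mu,b,c^0)$. For resets, the lag is chosen as part of the design.*

*Proof.* Put $r=\min\{|\Omega|,2Nn\}$ and suppose that every such design has rank below $r$. By (7), the same holds at $(\mu,b,\varepsilon c^0)$ for every $\varepsilon>0$.

*Step 1: choose the reference motions.* For trajectories, take one admissible pair and let $g_k=g$ for all $k$. We will apply Lemma A.3 with $m=n$ copies of the lifted system.

For resets, take $n$ admissible pairs such that all $nN$ entries of $g_1'',\dots,g_n''$ are rationally independent. We will apply Lemma A.3 with $m=1$ to the product of the lifted systems, using $g=(g_1,\dots,g_n)$ and $t_1=\dots=t_n$. Different copies then have different frequencies in $\mathbb Z^{nN}$.

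In both cases, the Lie algebra in Lemma A.3 contains $\sum_k\widehat X_k$ for arbitrary $X_k\in\mathfrak g_k$, where $\widehat X_k$ acts on the $k$th copy.

We can also arrange that, for some positive time vector $\mathbf t^*$ allowed by the protocol,
$$\operatorname{rank}\big(\phi(g_k(t^*_k))\big)_{k\le n}=\min\{n,|\Omega|\}.\tag{10}$$
For trajectories, this holds because the functions $\phi_\alpha\circ g$ are linearly independent, by Lemma A.1. For resets, the $\phi_\alpha$ are independent analytic functions on $\mathbb R^N$, so (10) holds with $t_k^*=1$ for almost every choice of pairs.

*Step 2: append the energy rows.* The Hamiltonian is conserved along each transition. Differentiating this identity in $c$, and using $\phi(0)=0$, gives
$$\nabla_xH(x(t),a)^\top D_cx(t)=-\varepsilon\,\phi(q(t)).$$
The matrices $D_cx(t)$ and $S=D_cz(t)$ differ by an invertible left factor. Thus $\phi(q(t))$ lies in the row space of $S$.

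Let $\mathcal M(\mathbf t,y)$ be the matrix obtained by stacking all the $S^k$ and all the rows
$$\phi\big(g_k(t_k)+\xi^k+t_kM\eta^k\big).$$
Along the solutions, $\mathcal M$ has rank below $r$ for all allowed times and all $\varepsilon>0$. As a function of $(\mathbf t,y)$ it does not involve $\varepsilon$, and its Taylor coefficients lie in $\mathcal K^{\otimes m}$. Lemma A.3 therefore applies to each of its $r\times r$ minors.

*Step 3: reach rank $r$.* A matrix with columns in $L_k$ can have any prescribed row space of dimension at most $2N-1$. By (10), we can therefore choose such matrices $W_k$ whose rows, together with the rows $\phi(g_k(t_k^*))$, have rank at least
$$\min\{|\Omega|,\ n+n(2N-1)\}=r .$$
Take the corresponding $X_k$ from Lemma B.1, and let $y(s)$ be the integral curve of the analytic field $Y=\sum_k\widehat X_k$ through $0$. Along it,
$$z^k(s)=0,\qquad S^k(s)=sW_k+O(s^2).$$

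By Lemma A.3, every $r\times r$ minor of $\mathcal M(\mathbf t^*,y(s))$ has zero Taylor series in $s$, and so vanishes for small $s$. However, after the rows of the $S^k$ are divided by $s$, this matrix converges as $s\to0$ to a matrix of rank at least $r$. This is a contradiction. ∎

One further transition accounts for the remaining $2N$ parameters.

**Lemma B.3 (Masses and gains).** *Order the columns as $((\mu,b),c)$. In each case below, the rescaled matrix converges to $[A\ \ 0]$ with $A$ invertible.*

*(a) The matrix $h^{-1}D_\theta\Phi_h^a(0,p^0)$ as $h\to0$, if all entries of $p^0$ and $a$ are nonzero.*

*(b) The matrix $\Lambda^{-1}D_\theta\Phi_h^{\Lambda a}(0,0)$ as $\Lambda\to\infty$, if $h>0$ is fixed and $\alpha\cdot MBa\ne0$ for all $\alpha\in\Omega$.*

*Proof.* (a) The limit is $D_\theta f_\theta$ at the initial state. Since $\nabla\phi_\alpha(0)=0$, it sends $\delta\theta$ to $(\delta M\,p^0,\ \delta B\,a)$.

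(b) The force $\nabla U_c$ is bounded. Hence $q(t)-\frac12\Lambda t^2MBa$ is bounded in $C^1[0,h]$, uniformly in $\Lambda$. The Fresnel integrals $\int_0^t\exp(\mathrm i\Lambda s^2\alpha\cdot MBa/2)\,ds$ are $O(\Lambda^{-1/2})$ uniformly in $t$. Integration by parts then gives
$$\sup_{t\le h}\Big\|\int_0^t\nabla^2U_c(q(s))\,ds\Big\|=O(\Lambda^{-1/2}).\tag{11}$$
Let $(\tilde q,\tilde p)$ be the first variation in the direction $\delta\theta$, divided by $\Lambda$. It starts at zero and satisfies
$$\dot{\tilde q}=M\tilde p+t\,\delta M\,Ba+O(\Lambda^{-1}),\qquad \dot{\tilde p}=-\nabla^2U_c(q)\,\tilde q+\delta B\,a+O(\Lambda^{-1}).$$
Gronwall's inequality bounds $\tilde q$ and $\dot{\tilde q}$ uniformly in $\Lambda$. By (11) and another integration by parts, $\int_0^t\nabla^2U_c(q)\tilde q\,ds\to0$ uniformly. Therefore
$$(\tilde q(h),\tilde p(h))\to\big(\tfrac12h^2(M\,\delta B+\delta M\,B)a,\ \ h\,\delta B\,a\big).$$
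All $a_i$ and $b_i$ are nonzero, so this limit determines $(\delta\mu,\delta b)$. ∎

**Proof of Theorem 3.1.** Take a design of size $n-1$ from Proposition B.2, or the empty design if $n=1$. For trajectories, perturb it so that all entries of $p^0$ and $a$ are nonzero, which preserves maximal rank, and add an observation at a small time. For resets, add a transition with the same lag and a large action.

By Lemma B.3, after the new rows are rescaled the Jacobian converges to
$$\begin{pmatrix}A&0\\ *&D_cF\end{pmatrix}.$$
This matrix has rank $2N+\min\{|\Omega|,2N(n-1)\}=\min\{P,2Nn\}$. So some design in each protocol has a nonzero minor of that order.

The minor is real-analytic, and a nonzero real-analytic function on a connected open set vanishes only on a null set. This proves (a).

For (b), fix the states and actions of the successful reset design. The minor is then a nonzero analytic function of the lag and has countably many zeros. At every other lag, it is a nonzero analytic function of the states and actions.

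For (c), the scaling (7) converts the successful pair of law and design into one with any prescribed lag. At that lag the minor is a nonzero analytic function of the law and design together. ∎

## C. Uniqueness Proof

We prove Corollary 3.2. Parts (a) and (b) follow from Theorem 3.1 and the submersion and immersion theorems.

For (c), first consider $n_\star$ transitions. By Theorem 3.1 and Fubini's theorem, for almost every design the closed set $Z$ where $DF$ is not injective is null. Since $F$ is locally Lipschitz, $F(Z)$ has zero $P$-dimensional Hausdorff measure. Outside $Z$, the map $F$ is locally bi-Lipschitz onto its image, so $F^{-1}(F(Z))$ is also null.

Take an active $\theta\notin F^{-1}(F(Z))$. Every point of the fibre $F^{-1}(F(\theta))$ is an immersion point. The fibre is therefore discrete, and hence countable. We show that one more observation can separate $\theta$ from any given $\theta'\ne\theta$ in this fibre.

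*Trajectories.* Suppose that the two trajectories agree at all times. Since $f_\theta$ is linear in $\theta$, every law on the line through $\theta$ and $\theta'$ has the same trajectory. This contradicts countability of the fibre.

*Resets.* Suppose that the two time-$h$ maps agree for all $(x,a)$. Starting from $x=0$, we have
$$p(h)=hBa+O(1),\qquad q(h)=\tfrac12h^2MBa+O(1),$$
uniformly in $a$, and likewise for $\theta'$. Thus $b=b'$ and $\mu=\mu'$. Subtracting the two energy identities gives $U_{c-c'}(q(h))=0$ for every $a$. The map $a\mapsto q(h)$ is a bounded continuous perturbation of an invertible linear map, so it is onto by Brouwer's theorem. Hence $U_{c-c'}\equiv0$ and $c=c'$, a contradiction.

By analyticity, almost every additional observation separates $\theta$ from $\theta'$. Since the fibre is countable, almost every additional observation excludes all the other laws at once. The set of pairs of laws and designs that admit a second solution is $\sigma$-compact, hence measurable. Fubini's theorem now gives uniqueness almost everywhere.

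Finally, there is $\kappa>0$ such that
$$\|F(\theta')-F(\theta)\|\ge\kappa\|\theta'-\theta\|\qquad(\theta'\in\Theta).$$
Near $\theta$ this follows from injectivity of $DF(\theta)$, and elsewhere from uniqueness and compactness. A least-squares solution satisfies $\|F(\widehat\theta)-F(\theta)\|\le2\|\zeta\|$, which gives the stated bound. ∎

## D. Lower Bounds

**Proof of Theorem 3.3.** We use the chain rule for mutual information and the fact that a Gaussian maximizes entropy at a given second moment (Cover & Thomas, 2006).

Every coordinate of a noiseless answer is bounded in absolute value by some $R$, uniformly over $\Theta$ and the allowed queries. Given the agent's random seed and the earlier answers, the next query is fixed. Its answer has $2N$ coordinates, so it carries at most $N\log(1+R^2/\sigma^2)$ units of information about $\theta$. Hence the conditional differential entropy of $\theta$, given the seed and all answers, is at least
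$$\log\operatorname{vol}(\Theta)-Nn\log(1+R^2/\sigma^2).$$
The same entropy is at most $\frac P2\log\big(2\pi e\,\mathbb E\|\widehat\theta-\theta\|^2/P\big)$. Therefore
$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{P\operatorname{vol}(\Theta)^{2/P}}{2\pi e}\Big(1+\frac{R^2}{\sigma^2}\Big)^{-2Nn/P},$$
which proves the inequality.

Suppose that the error were $O(\sigma)$ on a set of positive measure. Along the sequence $\sigma=1/j$, one constant and one starting index would then work on a bounded set of positive measure. Taking that set as $\Theta$ gives a contradiction when $2Nn<P$. ∎

**Proof of Proposition 4.1.** Choose $T$ attaining $\rho(G)$. Consider the parameters $b_i$ and $c_{e_i}$ for $i\in T$, together with the couplings on $E(T)$. There are $2|T|+|E(T)|>n|T|$ of them. They enter $f_\theta$ linearly, and only through the coordinates $\dot p_i$ with $i\in T$.

Hence some $\delta\ne0$ satisfies $f_\delta(x_k,a_k)=0$ for all $n$ queries, and all laws $\theta+s\delta$ give the same answers. An adaptive agent with a fixed seed receives the same answers at each step, so it also makes the same queries. ∎

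**Proof of Corollary 4.2.** Let $s=\lfloor2\sqrt N\rfloor\le N$. Attach a path with $N-s$ further nodes to a clique on $s$ nodes. Then $|E|=\binom s2+N-s\le3N$, so $P\le6N$ and $n_\star+1\le4$. On the other hand,
$$2+\rho(G)\ge2+\frac{s-1}2>\sqrt N+1 .$$
Apply Corollary 3.2 and Proposition 4.1. ∎

## E. Spring Networks

We prove Proposition 4.3. Under a constant action, the momentum satisfies $\ddot p=-KMp$. Let $\bar p$ be its value at time $h/2$, and put
$$C(s)=\sum_{j\ge0}\frac{(-KM)^js^{2j}}{(2j)!}.$$
Then $p(h/2+s)+p(h/2-s)=2C(s)\bar p$. A transition from $(q,p)$ to $(q',p')$ therefore satisfies
$$p+p'=2C(h/2)\,\bar p,\qquad q'-q=2M\Big(\int_0^{h/2}C(s)\,ds\Big)\bar p .$$
The matrix $C(h/2)^\top M\int_0^{h/2}C(s)\,ds$ is a series in the symmetric matrices $(MK)^jM$, so it is symmetric. Consequently, for every law, any two transitions with the same lag satisfy
$$(p_k+p_k')\cdot(q_l'-q_l)=(p_l+p_l')\cdot(q_k'-q_k).\tag{12}$$

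Suppose that the vectors $p_k+p_k'$ are linearly independent. A linear combination of the relations (12) is given by an antisymmetric matrix $\gamma$, and its derivative in $q_l'$ is $\sum_k\gamma_{kl}(p_k+p_k')$. This vanishes for every $l$ only if $\gamma=0$. The $\binom n2$ relations thus have independent differentials, and these annihilate the image of $D_\theta F$. This proves the rank bound in this case.

The vectors $p_k+p_k'$ are independent when $K=0$, all $a_k=0$, and the $p_k$ are independent, which is possible for $n\le N$. By analyticity, they are independent on a dense set of laws and designs. The rank bound extends to all laws and designs by continuity of the minors. ∎
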